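# Feature Contributions in Boosting Trees without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-SHAP divides the training $R^2$ of a boosted ensemble among its features by adding Shapley values tree by tree. In high dimension this total tends to one however noisy the response, so it is unclear whether the individual shares remain meaningful. We show that they do. For $n$ samples of $p$ independent discrete features and near-optimal trees of depth $D$, no share ever exceeds its population value by more than $\sqrt{p^{D-1}/n}$, up to logarithmic factors, and the matching lower bound holds after a burn-in. The shares thus stay consistent as the ensemble interpolates the data, in a regime where the Shapley decomposition obtained by refitting collapses to zero. The exponent $D-1$ is sharp: when $p^{D-1}$ reaches $n$, a feature with no effect on the mean can receive a share of $1/D$.

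## 1 Introduction

Boosted trees are often trained until they fit much of the noise in their data, and feature importance is often computed on the same data. Such scores are known to be biased (Li et al., 2019; Zhou and Hooker, 2021). The usual remedies are to restrict the fit or to hold out a sample.

Shapley values of explained variance give importance scores a population target (Owen, 2014). Williamson and Feng (2020) and Bénard et al. (2022) estimate it consistently for a fixed number of features, starting from consistent regression estimates. Jiang et al. (2025, 2026) proposed the much faster Q-SHAP, which decomposes each tree's reduction of the training loss and sums over trees. Each tree is scored against residuals computed from all features, so the result differs both from refitting and from masking the whole ensemble (Guha, 2026). The evidence for its statistical accuracy is experimental. In the prostate analysis of Jiang et al. (2025), the shares sum to $0.995$ on only 551 samples. What does one feature's share estimate once the total has absorbed the noise?

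The closest theory treats fits that stop before this point. Scornet (2023) proves that impurity importance is consistent for truncated trees in additive models with independent features, and advises against fully grown trees. Sun (2022) studies attributions of boosted trees at infinite sample size. Bühlmann (2006) proves that high-dimensional boosting predicts consistently under sparsity and early stopping. For interpolating boosting, Su et al. (2026) find a slowly decaying noise penalty in the prediction risk.

In this paper, we prove an error bound for Q-SHAP that holds for all numbers of trees at once, without sparsity or sample splitting. To our knowledge, it is the first consistency result for Q-SHAP, and the first for in-sample importance in greedy boosting that extends to interpolation. Interpolation becomes possible when $p^D$ exceeds $n$, but the individual shares remain consistent until $p^{D-1}$ reaches $n$. For stumps, $p$ may grow almost exponentially.

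Section 2 defines the estimator and compares it with refitting. Section 3 proves consistency, Section 4 shows that the threshold is sharp, and Section 5 concludes. Propositions and auxiliary lemmas are proved in Appendix A.

## 2 Feature-Specific $R^2$ along the Boosting Path

### 2.1 Model specification

Fix a depth $D$, and normalize the response so that $EY=0$ and $EY^2=1$.

**Assumption A.** The features $X_1,\dots,X_p$ are independent. For an integer $B\ge2$, each feature takes each of its values with probability at least $1/B$, and $E\exp(Y^2/B^2)\le2$.

Write $\mathrm{Sh}_j(v)$ for the Shapley value of feature $j$ in a game $v$. Let $\sigma_S^2$ be the variance of the ANOVA component of $E[Y\mid X]$ indexed by $S$. Under independence, Owen (2014) shows that
$$\phi_j\triangleq\mathrm{Sh}_j\big(F\mapsto \operatorname{var}E[Y\mid X_F]\big)=\sum_{S\ni j}\frac{\sigma_S^2}{|S|}.$$
Let $\phi_j^D$ be this sum restricted to $|S|\le D$. It equals $\phi_j$ whenever $E[Y\mid X]$ is a sum of trees of depth at most $D$.

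### 2.2 Empirical estimation

We observe $n$ independent copies of $(X,Y)$. On $\mathbb R^n$ we use $\langle f,g\rangle=n^{-1}\sum_if_ig_i$ and its norm $\|\cdot\|$. Trees have depth at most $D$, threshold splits, and at least one sample per leaf. Let $P_T$ be the orthogonal projection onto vectors constant on the leaves of $T$.

Boosting with learning rate $\alpha\in(0,1]$ starts from $r_0=y-\bar y$ and sets
$$u_k=\alpha P_{T_k}r_{k-1},\qquad r_k=r_{k-1}-u_k.$$
Put $\lambda_k=\max_T\|P_Tr_k\|$. For $\gamma\in(0,1]$, a run is **$\gamma$-greedy** if $\|P_{T_k}r_{k-1}\|\ge\gamma\lambda_{k-1}$ for all $k$. This is the weak greedy condition of Temlyakov (2000). Exhaustive search gives $\gamma=1$, as does the usual split search for stumps.

All residuals have mean zero. The gain $g_k=\|r_{k-1}\|^2-\|r_k\|^2$ equals $(2-\alpha)\|u_k\|^2/\alpha$. Hence, for all $k$ and $t$,
$$g_k\ge\frac{\|u_k\|^2}{\alpha}\ge\gamma\lambda_{k-1}\|u_k\|\ge\alpha\gamma^2\lambda_{k-1}^2,\qquad |\langle r_t,u_k\rangle|\le\lambda_t\|u_k\|.\tag{1}$$

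For a feature set $F$, let $u_{k,F}$ be the path-dependent prediction of $u_k$. It follows splits on features in $F$ and averages over the other splits with the training proportions. After $K$ trees, Q-SHAP reports
$$\hat\phi_j^{(K)}=\frac1{\|r_0\|^2}\sum_{k=1}^K\mathrm{Sh}_j(v_k),\qquad v_k(F)=2\langle r_{k-1},u_{k,F}\rangle-\|u_{k,F}\|^2.\tag{2}$$

### 2.3 From refitting to boosting

Jiang et al. (2025) motivate (2) by the Shapley value $\phi_{R^2,j}$ of the training $R^2$ obtained by refitting on every $F$. If each refit is least squares over all sums of trees on $F$, this quantity loses the signal in high dimension.

**Proposition 1.** *Let the features be independent fair bits, let $r_0\neq0$, and suppose $p^D/(n\log^{D+1}n)\to\infty$. Then $\max_j\phi_{R^2,j}\to0$ in probability. Moreover, with probability tending to one, every $\gamma$-greedy run has $r_K\to0$ as $K\to\infty$.*

The tree-by-tree sum behaves differently. For stumps this follows from a deterministic inequality.

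**Proposition 2.** *Let $D=\gamma=1$ and let $X_j$ be binary. Let $R_j^2$ be its squared sample correlation with $Y$, and $\rho_j$ its largest absolute sample correlation with a split indicator of another feature. For every $K\ge1$,*
$$-3\rho_j-\frac1{\alpha K}\le\hat\phi_j^{(K)}-R_j^2\le3\rho_j.$$

If $X_j$ has a fixed nondegenerate law and is independent of the other features, Hoeffding's inequality gives $\rho_j=O_P(\sqrt{\log(np)/n})$. The other features may be continuous and mutually dependent.

## 3 Consistency for Any Number of Trees

At depth $D$, a feature takes part in about $p^{D-1}$ interactions. Treating each as in Proposition 2 gives an error of order $p^{D-1}/\sqrt n$, which for $D\ge2$ does not reach interpolation. We instead treat them jointly, using a bound on the quadratic variation of the residuals.

### 3.1 Notations

Assumption A is in force. Constants $C$ depend only on $D$, and $x\lesssim x'$ means $x\le(B/\gamma)^Cx'$.

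For each feature, choose an orthonormal basis of $L^2(X_j)$ containing the constant function. Let $\{\chi_a:a\in\mathcal A\}$ be the products of these functions whose set $S_a$ of nonconstant factors has size at most $D$. We call them *atoms*. They satisfy $|\chi_a|\le B^{D/2}$ and $|\mathcal A|\le(pB)^D$.

Let $\Phi b=\sum_ab_a\chi_a$, evaluated on the sample, so that $(\Phi^*v)_a=\langle v,\chi_a\rangle$. Norms of coefficient vectors are written $|b|_1,|b|_2,|b|_\infty$, and $b^H$ is the restriction of $b$ to $H$. Set
$$\theta_a=E[Y\chi_a],\qquad c_k=\Phi^*r_k,\qquad\Delta=\Phi^*\Phi-I,\qquad H_{j,d}=\{a:j\in S_a,\ |S_a|=d\}.$$
Then $|\theta|_2\le1$ and $\phi_j^D=\sum_{d=1}^D|\theta^{H_{j,d}}|_2^2/d$.

A tree, its node indicators and its path-dependent predictions use only atoms supported on one of its paths. There are at most $M=(2B)^D$ of these. Also, $|H_{j,d}|\le Mp^{d-1}$.

**Proposition 3.** *For a suitable $C$, put $\mu=B^C\log^2(np)/\sqrt n$. Let $m\ge M$ be an integer with $\delta\triangleq\mu\sqrt m\le1/2$. With probability at least $1-C/n$:*

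*(i) $\big|\|\Phi b\|^2-|b|_2^2\big|\le\delta|b|_2^2$ whenever $b$ has at most $2m$ nonzero entries;*

*(ii) $\|r_0\|^2-1$ and all entries of $\Delta$ and $c_0-\theta$ are at most $\mu$ in absolute value.*

Call this event $\mathcal E_m$. It depends only on the data, so it serves all runs simultaneously.

### 3.2 Distributing the gain to atoms

Let $b_k$ be the coefficient vector of $u_k$, viewed as a function on the feature space. Define
$$e_{k,a}=2c_{k-1,a}b_{k,a}-b_{k,a}^2,\qquad\Gamma_K(H)=\sum_{k=1}^K\sum_{a\in H}e_{k,a}.$$

**Proposition 4.** *On $\mathcal E_m$, every $\gamma$-greedy run satisfies $|b_k|_1\lesssim\|u_k\|$ and $|c_k|_\infty\lesssim\lambda_k$. For all $j$ and $K$,*
$$\Big|\|r_0\|^2\hat\phi_j^{(K)}-\sum_{d=1}^D\frac{\Gamma_K(H_{j,d})}d\Big|\lesssim\delta.$$

### 3.3 The path of the residuals

For an interval $J$ of rounds, define its gain and its length by
$$\omega(J)=\sum_{k\in J}g_k,\qquad V(J)=\sum_{k\in J}\|u_k\|.$$
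A subscript $J$ denotes summation, as in $u_J=\sum_{k\in J}u_k$, and $V_k=V(\{1,\dots,k\})$. The following facts use only (1).

**Proposition 5.** *Every $\gamma$-greedy run has these properties.*

*(a) For every interval $J$, $\|u_J\|^2\le6\omega(J)/\gamma$.*

*(b) Let $\mathsf N\le\|\cdot\|$ be a seminorm with $\mathsf N(r_k)\le L\lambda_k$ for all $k$, where $L\ge1$. For every $K\ge1$,*
$$\mathsf N(r_K)^2\le\frac{28}\gamma\Big(\frac{L^2}{\alpha K}\Big)^{\gamma/16}\|r_0\|^2.$$

*(c) Let $\|r_0\|^2\le2$ and $\ell,\eta>0$, and put $A=e^{2/(\gamma\eta)}$. Some $k_0\ge0$ satisfies*
$$\lambda_{k_0}(\ell+V_{k_0})\le\eta,\qquad V_{k_0}\le A\ell,\qquad\alpha k_0\le2\big(A\ell/(\gamma\eta)\big)^2.$$

Parts (a) and (c) make an argument of Jones (1987) quantitative. Part (b) adapts the monotonicity argument of DeVore and Temlyakov (1996), with the final residual as reference point.

### 3.4 The main result

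We first show that a small set of atoms is credited with almost exactly the squared correlation that it loses, however often the run returns to it.

**Theorem 1.** *On $\mathcal E_m$, for every $\gamma$-greedy run, every $K$ and every $H\subseteq\mathcal A$ with $|H|\le m$,*
$$\big|\Gamma_K(H)-|c_0^H|_2^2+|c_K^H|_2^2\big|\lesssim\delta\log m.$$

**Proof.** Put $z_k=c_k^H$ and $w_k=(\Delta b_k)^H$. Then $z_k=z_{k-1}-b_k^H-w_k$, so
$$\sum_{a\in H}e_{k,a}=|z_{k-1}|_2^2-|z_k+w_k|_2^2.$$
Proposition 3(i) gives
$$|w_k|_2\le2\delta\|u_k\|,\qquad|(\Phi^*v)^H|_2\le2\|v\|\quad\text{for all }v.\tag{3}$$
Since $\sum_k\|u_k\|^2\le\|r_0\|^2\le2$, summing over $k$ yields
$$\Gamma_K(H)=|z_0|_2^2-|z_K|_2^2-2\sum_{k=1}^Kz_{k-1}\cdot w_k+O(\delta).$$
It remains to bound the last sum.

Call an interval $J$ *long* if $V(J)^2>m\,\omega(J)$. Partition $\{1,\dots,K\}$ into windows from left to right, closing a window as soon as it contains a long interval. Only the final window can remain open.

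Let $J$ be an interval inside a window. After its last round is removed it is not long, and that round has $\|u_k\|^2\le g_k$. Hence
$$V(J)\le2\sqrt{m\,\omega(J)}.\tag{4}$$
Lemma 1 of Appendix A, with Propositions 4 and 5(a), now gives
$$|w_J|_2\le4\delta\big(\|u_J\|+|b_J|_1/\sqrt m\big)\lesssim\delta\sqrt{\omega(J)}.\tag{5}$$

For a window $I=\{s+1,\dots,t\}$, write
$$\sum_{k\in I}z_{k-1}\cdot w_k=z_s\cdot w_I+\sum_{\substack{k,k'\in I\\k<k'}}a_{kk'},\qquad a_{kk'}=(z_k-z_{k-1})\cdot w_{k'}.$$
By (3), $|a_{kk'}|\le4\delta\|u_k\|\|u_{k'}\|$. For adjacent intervals $J,J'\subseteq I$, the bounds (3) and (5) and Proposition 5(a) give
$$\Big|\sum_{J\times J'}a_{kk'}\Big|\le2\|u_J\|\,|w_{J'}|_2\lesssim\delta\,\omega(J\cup J').$$
Lemma 2 and (4) therefore give $\big|\sum_{k<k'}a_{kk'}\big|\lesssim\delta\,\omega(I)\log m$.

If $I$ is closed, it contains a long interval $J$. Choose $\tau$ with $\tau+1\in J$ to minimize $\lambda_\tau$. By (1),
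$$\lambda_\tau\le\frac{\omega(J)}{\gamma V(J)}\le\frac1\gamma\sqrt{\frac{\omega(J)}m}.$$
Thus $|z_\tau|_2\le\sqrt m\,|c_\tau|_\infty\lesssim\sqrt{\omega(I)}$. Also $|z_s-z_\tau|_2\lesssim\sqrt{\omega(I)}$, by (3) and Proposition 5(a). With (5), this gives $|z_s\cdot w_I|\lesssim\delta\,\omega(I)$.

If $I$ is open, $|z_s|_2\le2\|r_0\|$ gives $|z_s\cdot w_I|\lesssim\delta$. The gains of all windows sum to at most $2$, which completes the proof. $\blacksquare$

**Theorem 2.** *Under Assumption A, there is $C=C(D)$ with the following property. Suppose*
$$\varepsilon_n\triangleq(B/\gamma)^C\sqrt{\frac{p^{D-1}}n}\,\log^3(np)\le1.$$
*With probability at least $1-C/n$, simultaneously for all learning rates, $\gamma$-greedy runs, features $j$ and $K\ge1$,*
$$-\varepsilon_n-(B/\gamma)^C\Big(\frac{p^{D-1}}{\alpha K}\Big)^{\gamma/16}\le\hat\phi_j^{(K)}-\phi_j^D\le\varepsilon_n.$$

**Proof.** Take $m=Mp^{D-1}$. For large $C$, the hypothesis ensures $\delta\le1/2$. On $\mathcal E_m$, each $H=H_{j,d}$ has $|c_0^H-\theta^H|_2\le\delta$, so $\big||c_0^H|_2^2-|\theta^H|_2^2\big|\le3\delta$. Proposition 4 and Theorem 1 give
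$$\Big|\hat\phi_j^{(K)}-\phi_j^D+\frac1{\|r_0\|^2}\sum_{d=1}^D\frac{|c_K^{H_{j,d}}|_2^2}d\Big|\lesssim\delta\log m.\tag{6}$$
The sum is nonnegative, which proves the upper bound.

For the lower bound, apply Proposition 5(b) to $\mathsf N(v)=\frac12|(\Phi^*v)^H|_2$. By (3) and Proposition 4, we may take $L\lesssim\sqrt m$. For any $H$ with $|H|\le m$, this gives
$$|c_K^H|_2^2\lesssim\big(m/(\alpha K)\big)^{\gamma/16}.\tag{7}$$
Substituting into (6) finishes the proof. $\blacksquare$

For sparse regression functions, including the three simulation models of Jiang et al. (2025), any diverging amount of training suffices.

**Corollary 1.** *Fix $B$ and $\gamma$. Suppose $E[Y\mid X]$ is a sum of a bounded number of functions of at most $D$ features each, and $p^{D-1}\log^6(np)=o(n)$. For any $t_n\to\infty$, $\gamma$-greedy boosting satisfies*
$$\sup_{K\ge t_n/\alpha}\ \max_j\big|\hat\phi_j^{(K)}-\phi_j\big|\to0\quad\text{in probability}.$$

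**Proof.** By (6), it suffices to show that $|c_K^H|_2\to0$ uniformly over $|H|\le m$ and $K\ge t_n/\alpha$. For $\alpha K\ge m/\delta$ this follows from (7).

Suppose $t_n\le\alpha K<m/\delta$, and put $\zeta=r_0-\Phi\theta$. Since $|\theta|_1=O(1)$, Proposition 3(ii) gives $|\Phi^*\zeta|_\infty=O(\mu)$. Moreover, $r_k-\zeta=\Phi(\theta-\sum_{i\le k}b_i)$ has coefficients of $\ell_1$ norm $O(1+V_k)$.

Fix $\eta>0$ and apply Proposition 5(c) with $\ell=1$. For large $n$ we have $K\ge k_0$, so
$$\|r_K\|^2-\|\zeta\|^2\le\|r_{k_0}\|^2-\|\zeta\|^2\le2\langle r_{k_0},r_{k_0}-\zeta\rangle=O(\eta).$$
By (1) and Cauchy–Schwarz, $V_K\le\sqrt{2\alpha K}$, whence $\mu V_K\le\sqrt{2\delta}$. Therefore
$$\|r_K-\zeta\|^2=\|r_K\|^2-\|\zeta\|^2-2\langle\zeta,r_K-\zeta\rangle=O(\eta+\sqrt\delta).$$
Finally, $|c_K^H|_2\le O(\delta)+2\|r_K-\zeta\|$, and $\eta$ is arbitrary. $\blacksquare$

## 4 The Threshold in the Dimension

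The condition on $p^{D-1}$ cannot be relaxed by any power of $n$. Fix $D\ge2$ and $\kappa>0$, and put
$$p=\lceil n^\kappa\rceil,\qquad B=\lceil(\log n)^{D+13}\rceil,\qquad q=1/B.$$
Let $X_1$ be Bernoulli$(q)$ and let $X_2,\dots,X_p,\xi$ be uniform signs, all independent. Set
$$Y=\sqrt B\,X_1\xi.$$
Assumption A holds. Since $E[Y\mid X]=0$, every $\phi_j$ is zero. The first feature affects only the noise level.

**Theorem 3.** *Fix $\gamma\in(0,1]$. In probability, uniformly over learning rates, $\gamma$-greedy runs and $K\ge n/\alpha$,*
$$\hat\phi_1^{(K)}\to\begin{cases}0,&\text{if }\kappa(D-1)<1;\\1/D,&\text{if }\kappa(D-2)<1\le\kappa(D-1).\end{cases}$$

**Proof.** The first case follows from Theorem 2. In the second, all statements below hold on events of the data whose probability tends to one.

*Step 1: reduction.* Take $m=Mp^{D-2}$. Then $\delta$ and $m/n$ decay polynomially, while the factors hidden in $\lesssim$ are polylogarithmic. Since $\theta=0$, Theorem 1 and (7) give $\Gamma_K(H_{1,d})=o(1)$ for $d<D$. Proposition 3(i) gives $\Gamma_K(\mathcal A)=\|r_0\|^2-\|r_K\|^2+o(1)$. With $H_0=\{a:1\notin S_a\}$, Proposition 4 yields
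$$D\|r_0\|^2\hat\phi_1^{(K)}=1-\|r_K\|^2-\Gamma_K(H_0)+o(1).\tag{8}$$

From now on, constants in $O(\cdot)$ depend only on $D,\gamma,\kappa$. The features are binary, so each tree uses at most $4^D$ atoms, and each atom is itself a tree function of norm at most $2$. Thus
$$|b_k|_1=O(\|u_k\|),\qquad|c_k|_\infty\le2\lambda_k,\qquad\sum_a|e_{k,a}|=O(g_k).\tag{9}$$

*Step 2: the noise is fitted along a short path.* The number $n_1$ of samples with $X_1=1$ lies in $[qn/2,2qn]$. Apply Lemma 3 to these samples and to the products $\chi_S$ of $D-1$ features among $X_2,\dots,X_p$. There are at least a constant multiple of $n$ such products, and $q\log^Dn\to0$. Hence the matrix $G$ of that lemma has all eigenvalues at least $1/2$.

Each $X_1\chi_S$ is a tree function of squared norm $n_1/n$. Averaging the inequality $\lambda_k^2\ge(n/n_1)\langle r_k,X_1\chi_S\rangle^2$ over $S$ gives $\lambda_k^2\ge\|X_1r_k\|^2/(2n_1)$. With $\ell=\sqrt{qn}$, we obtain $\|X_1r_k\|\le2\ell\lambda_k$.

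Fix $\eta>0$ and take $k_0$ from Proposition 5(c). Then $V_{k_0}=O_\eta(\ell)$ and $\alpha k_0=O_\eta(qn)$, so $k_0\le K$ for large $n$. Since $y=X_1y$ and $\|y\|^2\le2$,
$$\|r_{k_0}\|^2=\langle r_{k_0},y\rangle-\sum_{k\le k_0}\langle r_{k_0},u_k\rangle\le\lambda_{k_0}\big(2\sqrt2\,\ell+V_{k_0}\big)=O(\eta).$$
By (9), both $\|r_K\|^2$ and $\Gamma_K(H_0)-\Gamma_{k_0}(H_0)$ are $O(\eta)$.

*Step 3: atoms without $X_1$ collect little on this path.* Write $u_k=f_k+\chi_1f_k'$, where $\chi_1=(X_1-q)/\sqrt{q(1-q)}$ and neither $f_k$ nor $f_k'$ involves $X_1$. Let $f$ and $f'$ be their sums over $k\le k_0$. Expanding $r_{k-1}$ gives
$$\Gamma_{k_0}(H_0)=2\langle r_0,f\rangle-\|f\|^2-2\sum_{k<k'\le k_0}\langle\chi_1f_k',f_{k'}\rangle+o(1).\tag{10}$$
Conditionally on the features, Hoeffding's inequality gives $|c_0^{H_0}|_\infty=O(\sqrt{\log n/n})$. Hence $\langle r_0,f\rangle=O_\eta(\sqrt{q\log n})=o(1)$.

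Let $s=\lfloor qn/\log^5n\rfloor$. The systems $\{\chi_a\}_{a\in\mathcal A}$ and $\{\sqrt BX_1\chi_a\}_{a\in H_0}$ are each orthonormal and bounded by $\sqrt B$. By the sampling theorem stated in the proof of Proposition 3, both satisfy the hypothesis of Lemma 1 at order $s$. Let $\psi,\psi'$ be combinations of atoms in $H_0$, with coefficients $\beta,\beta'$. In the notation of that lemma,
$$|\langle\chi_1\psi',\psi\rangle|\le\frac{\|X_1\psi'\|\|X_1\psi\|+q\|\psi'\|\|\psi\|}{\sqrt{q(1-q)}}\le5\sqrt q\,|\beta'|_{(s)}|\beta|_{(s)}.\tag{11}$$

For an interval $J\subseteq\{1,\dots,k_0\}$, the coefficients of $f_J$ and $f_J'$ are subvectors of $b_J$. Lemma 1, Proposition 5(a) and (9) give
$$|b_J|_{(s)}^2=O\big(\omega(J)+V(J)^2/s\big)=O_\eta(\log^5n)\,\tilde\omega(J),$$
where $\tilde\omega=\omega+V/\ell$ is additive with total $O_\eta(1)$. Also $|b_k|_{(s)}=O(\|u_k\|)$.

By (11), we may apply Lemma 2 with $\tilde\omega$, with $n$ in place of $m$, and with $A=O_\eta(\sqrt q\log^5n)$. The double sum in (10) is therefore $O_\eta(\sqrt q\log^6n)=o(1)$. Inequality (11) also gives $\langle\chi_1f',f\rangle=o(1)$. Consequently,
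$$\|f\|^2=\langle r_0,f\rangle-\langle r_{k_0},f\rangle-\langle\chi_1f',f\rangle=O(\lambda_{k_0}V_{k_0})+o(1)=O(\eta)+o(1).$$
Thus $\Gamma_K(H_0)=O(\eta)+o(1)$. Since $\eta$ is arbitrary and $\|r_0\|\to1$, (8) proves the claim. $\blacksquare$

## 5 Conclusion

Overfitting corrupts the total $R^2$ before it corrupts any single Q-SHAP share. Take $p=n^\kappa$ fair bits with $\kappa(D-1)<1<\kappa D$. Boosting then drives the training $R^2$ to one and refitting gives every feature a vanishing share, yet Q-SHAP recovers every $\phi_j^D$. Summing tree by tree, which was introduced for speed, is therefore also a statistical advantage. The guarantee concerns individual shares: sums over many features still contain the fitted noise.

Two limitations remain. Theorem 2 assumes independent discrete features and near-optimal trees, which top-down splitting need not produce when $D\ge2$. Theorem 3 establishes the sharpness of the threshold, but not of the rate, and it uses heteroscedastic noise tied to a moderately rare feature. We do not know whether optimal trees stay consistent beyond the threshold when the noise is independent of the features.

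## Appendix A: Proofs

We begin with three tools. The first is the standard block decomposition from compressed sensing, and the second is a dyadic argument of Rademacher–Menshov type.

**Lemma 1.** *Put $|b|_{(s)}=|b|_2+|b|_1/\sqrt s$. Suppose $\frac12|b|_2^2\le\|\Phi b\|^2\le\frac32|b|_2^2$ for all $s$-sparse $b$. Then, for every $b$,*
$$\|\Phi b\|\le\sqrt{3/2}\,|b|_{(s)},\qquad|b|_{(s)}\le4\big(\|\Phi b\|+|b|_1/\sqrt s\big).$$
*On $\mathcal E_m$, also $|(\Delta b)^H|_2\le\delta|b|_{(m)}$ whenever $|H|\le m$.*

**Proof.** Sort the entries by decreasing magnitude into blocks $b^1,b^2,\dots$ of size $s$. Since $|b^{i+1}|_2\le|b^i|_1/\sqrt s$, we have $\sum_{i\ge2}|b^i|_2\le|b|_1/\sqrt s$. The triangle inequality gives the first bound. It also gives $|b^1|_2\le\sqrt2\|\Phi b\|+\sqrt3|b|_1/\sqrt s$, which implies the second. For the third, take $s=m$ and sum over blocks, using that principal submatrices of $\Delta$ of order at most $2m$ have norm at most $\delta$. $\blacksquare$

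**Lemma 2.** *Let $\tilde\omega$ be a nonnegative additive function on the subintervals of $I$. Suppose $|a_{kk'}|\le A\|u_k\|\|u_{k'}\|$, and $|\sum_{J\times J'}a_{kk'}|\le A\tilde\omega(J\cup J')$ whenever $J'$ immediately follows $J$ in $I$. For every integer $m\ge1$,*
$$\Big|\sum_{k<k'\text{ in }I}a_{kk'}\Big|\le A\Big(\frac{V(I)^2}m+\tilde\omega(I)\lceil\log_2(2m+1)\rceil\Big).$$

**Proof.** For $i=1,\dots,m$, mark the first round at which the accumulated length reaches $iV(I)/m$. The marked rounds and the maximal unmarked intervals form at most $2m+1$ blocks. Each unmarked block has length at most $V(I)/m$, so pairs within blocks contribute at most $AV(I)^2/m$. Now merge neighboring blocks in pairs. Each of the at most $\lceil\log_2(2m+1)\rceil$ stages contributes at most $A\tilde\omega(I)$. $\blacksquare$

**Lemma 3.** *Let $x_1,\dots,x_\nu$ be independent and uniform on $\{\pm1\}^{p'}$, with $2\le\nu\le N=\binom{p'}d$. Put $\chi_S(x)=\prod_{j\in S}x_j$ and $G_{ii'}=N^{-1}\sum_{|S|=d}\chi_S(x_i)\chi_S(x_{i'})$. Then*
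$$E\|G-I\|_{\rm op}\le C_d\sqrt{\nu\log^{d+1}\nu/N}.$$

**Proof.** We use Theorem 5.62 of Vershynin (2012). For $\nu\le N$ independent isotropic vectors of length $\sqrt N$ in $\mathbb R^N$, with Gram matrix $NG$, it states that
$$E\|G-I\|_{\rm op}\le C_0\sqrt{h\log\nu/N},\qquad h=E\max_i\sum_{i'\ne i}NG_{ii'}^2.$$
Apply it to the vectors $(\chi_S(x_i))_S$. For $i\ne i'$, the variable $\sqrt NG_{ii'}$ is a polynomial of degree $d$ in independent signs, with second moment one. Its $L^{2t}$ norm is at most $(2t)^{d/2}$ by hypercontractivity (O'Donnell, 2014, Theorem 9.21). Hence $h\le\nu\cdot\nu^{2/t}(2t)^d$. Take $t=\lceil\log\nu\rceil$. $\blacksquare$

**Proof of Proposition 1.** Choose $p'=o(p)$ with $(p')^D/(n\log^{D+1}n)\to\infty$. By Lemma 3, the trees on a fixed set of $p'$ features span $\mathbb R^n$ with probability tending to one. The fraction $\pi$ of such sets that fail to span therefore tends to zero in probability.

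In a random ordering of the features, the marginal contribution of $j$ lies in $[0,1]$. It vanishes unless $j$ is among the first $p'$ features or those features fail to span. Hence $\max_j\phi_{R^2,j}\le p'/p+\pi$.

When the trees span, $v\mapsto\max_T\|P_Tv\|$ is a norm. Since $\sum_k\lambda_k^2<\infty$ by (1), we get $r_k\to0$. $\blacksquare$

**Proof of Proposition 2.** Rescale so that $\|r_0\|=1$. Each $u_k$ has mean zero, so Q-SHAP assigns all of $g_k$ to the feature on which it splits. Let $z_k$ be the inner product of $r_k$ with the standardized $j$th column.

A round on feature $j$ has $g_k=z_{k-1}^2-z_k^2$. Any other round has $|z_k-z_{k-1}|\le\rho_j\|u_k\|$ and $|z_{k-1}|\le\lambda_{k-1}$, so $|z_k^2-z_{k-1}^2|\le3\rho_jg_k$ by (1). Summing gives
$$\big|\hat\phi_j^{(K)}-R_j^2+z_K^2\big|\le3\rho_j,$$
which proves the upper bound. By (1), some $\tau<K$ has $z_\tau^2\le1/(\alpha K)$. The lower bound follows from $\hat\phi_j^{(K)}\ge\hat\phi_j^{(\tau)}$. $\blacksquare$

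**Proof of Proposition 3.** We use Theorem 12.31 of Foucart and Rauhut (2013). Let $N$ orthonormal functions bounded by $A$ be sampled at $n\ge C_0A^2\delta^{-2}s\log^4N$ independent points. Then the inequality in (i) holds for all $s$-sparse vectors with probability at least $1-N^{-\log^3N}$.

Apply this with $A=B^{D/2}$ and $s=2m$, adjoining independent signs to the system if necessary so that $N\ge n$. This gives (i). For (ii), the variables $\chi_a\chi_{a'}$ are bounded by $B^D$, the variables $Y\chi_a$ are sub-Gaussian with norm at most $B^{1+D/2}$, and $Y^2$ is subexponential with norm at most $B^2$. The Hoeffding and Bernstein inequalities and a union bound control all their sample means. Since $c_{0,a}=\langle y,\chi_a\rangle-\bar y\langle1,\chi_a\rangle$ and $\|r_0\|^2=\|y\|^2-\bar y^2$, part (ii) follows. $\blacksquare$

**Proof of Proposition 4.** The vector $b_k$ is $M$-sparse, so $|b_k|_1\le\sqrt{2M}\|u_k\|$. Each atom is a combination of indicators $\prod_{j\in S_a}1\{X_j\le t_j\}$, with total absolute weight at most $MB^{D/2}$. These are tree functions of norm at most one, so $|c_k|_\infty\lesssim\lambda_k$.

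Apply Proposition 3(i) to the node indicators of $T_k$. Each training proportion $n_{\rm child}/n_{\rm parent}$ is then within $4\delta$ of the corresponding conditional probability. By independence, the conditional probabilities for the splits on one feature telescope along a path. Using them in place of the training proportions therefore turns $u_{k,F}$ into $\sum_{S_a\subseteq F}b_{k,a}\chi_a$, the conditional expectation of $u_k$ given $X_F$.

The absolute leaf values are at most $B^{D/2}|b_k|_1\lesssim\|u_k\|$. The two functions thus differ by $\lesssim\delta\|u_k\|$ uniformly. They use the same set of at most $M$ atoms, so their coefficients differ by $\lesssim\delta\|u_k\|$ in $\ell_1$. By Proposition 3(i) and (1),
$$\Big|v_k(F)-\sum_{S_a\subseteq F}e_{k,a}\Big|\lesssim\delta\big(\lambda_{k-1}\|u_k\|+\|u_k\|^2\big)\lesssim\delta g_k.$$
The game $F\mapsto1\{S_a\subseteq F\}$ gives $1/|S_a|$ to each member of $S_a$ and zero to other features. Moreover, $|\mathrm{Sh}_j(v)|\le2\max_F|v(F)|$. Take Shapley values and sum over $k$. $\blacksquare$

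**Proof of Proposition 5.** (a) Let $J=\{s+1,\dots,t\}$, and let $\tau$ minimize $\lambda$ on $\{s,\dots,t\}$. By (1), $\lambda_\tau V(J)\le\omega(J)/\gamma$. Put $x=r_s-r_\tau$ and $x'=r_\tau-r_t$. Then
$$\|x\|^2=\|r_s\|^2-\|r_\tau\|^2-2\langle r_\tau,x\rangle,\qquad\|x'\|^2=\|r_t\|^2-\|r_\tau\|^2+2\langle r_\tau,x'\rangle.$$
Their sum is at most $\omega(J)+2\lambda_\tau V(J)\le3\omega(J)/\gamma$. Since $u_J=x+x'$, the claim follows.

(b) Rescale so that $\|r_0\|=1$. For $t\le K$, put $W_t=\|r_t\|^2-\|r_K\|^2$ and $U_t=1+V_K-V_t$. Then
$$W_t\le2\langle r_t,r_t-r_K\rangle\le2\lambda_tU_t.$$
For $t<K$, let $z=\|u_{t+1}\|/U_t\le1/2$. We have $U_{t+1}=(1-z)U_t$ and, by (1),
$$W_{t+1}\le(1-\gamma z/2)W_t\le(1-z)^{\gamma/4}W_t.$$
Thus $W_tU_t^{-\gamma/4}$ is nonincreasing. Since $W_\tau\le\min(1,2\lambda_\tau U_\tau)\le(2\lambda_\tau U_\tau)^{\gamma/4}$, we obtain
$$W_t\le(2\lambda_\tau U_t)^{\gamma/4}\qquad(\tau\le t\le K).\tag{12}$$

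Put $x=L/(\gamma\sqrt{\alpha K})$. As $26\gamma^{-\gamma/8}\le28$, it suffices to prove $\mathsf N(r_K)^2\le26x^{\gamma/8}/\gamma$. This is immediate for $x\ge1$, so assume $x<1$.

By (1), some $\tau<K$ has $\lambda_\tau\le x/L$. Let $\Lambda=\sqrt x/L$, and let $t$ be the last index in $\{\tau,\dots,K\}$ with $\lambda_t\le\Lambda$. Every round $k$ with $t+2\le k\le K$ has $\|u_k\|\le g_k/(\gamma\Lambda)$. Hence $U_t\le3/(\gamma\Lambda)$, and (12) gives $W_t\le(6\sqrt x/\gamma)^{\gamma/4}\le2x^{\gamma/8}$. By part (a),
$$\mathsf N(r_K)^2\le2L^2\Lambda^2+2\|r_t-r_K\|^2\le2x+\frac{24}\gamma x^{\gamma/8}\le\frac{26}\gamma x^{\gamma/8}.$$

(c) Suppose $\lambda_i(\ell+V_i)>\eta$ for all $i<k$. By (1),
$$2\ge\sum_{i<k}g_{i+1}\ge\gamma\eta\sum_{i<k}\frac{V_{i+1}-V_i}{\ell+V_i}\ge\gamma\eta\log(1+V_k/\ell).$$
Hence $\ell+V_k\le A\ell$, and so $\lambda_i>\eta/(A\ell)$ for all $i<k$. Using (1) again gives $\alpha k\le2(A\ell/(\gamma\eta))^2$. The first index $k_0$ with $\lambda_{k_0}(\ell+V_{k_0})\le\eta$ therefore exists and satisfies both bounds. $\blacksquare$
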